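# Threshold and Majority Winning Rules in Multi-Resource General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system contested on many fronts can often afford to lose some of them. The multi-resource General Lotto game has been solved when a player must lead in every resource type, and when one type suffices. We study the rules in between: a player wins if the types in which it leads reach a quota of the total weight. For arbitrary positive budgets, and any quota more than twice the largest weight away from both extremes, we give explicit strategies that bound the players' security values from both sides. Each bound is the classic Lotto payoff at an effective budget ratio, which solves one scalar equation. With $T$ equally weighted types, a fixed quota, and budget ratios within a constant factor of one another, the bounds differ by $O(1/T)$. The same method determines the payoff of the majoritarian Lotto game with any odd number $C\ge3$ of equal contests to within $1/(2(C-1))$, for all budgets. It also yields approximate equilibrium investments when resources are costly. Finally, we construct a monotone rule, symmetric between the players, whose payoff curve is not any rescaling of the classic one.

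## I. Introduction

Many systems are designed to survive partial defeat. A replicated service runs while a quorum of its servers is intact, a voting circuit is correct while most of its sensors are, and a candidate needs only a majority of districts. A planner who defends such a system must decide which fronts to contest and how to correlate its efforts across them.

The General Lotto game [1] is a standard model of competitive resource allocation. Paarporn, Aghajan and Marden [2] extended it to several resource types, each with its own budget. They solved the *weakest-link* rule, under which one player must lead in every type and its opponent needs only one. The equilibrium payoff is the classic single-resource payoff, evaluated at the sum of the budget ratios.

This raises two questions. What replaces the sum when a player needs $k$ of the $T$ types, or a weighted quota? Does the classic payoff curve describe every winning rule, once the right budget ratio is found?

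The strategies of [2] do not answer the first question. Its defender scales all types by one random number, so under majority rule an attacker can ignore almost half of them. Fully independent randomization also fails, because it makes the defender's overall strength predictable. We use the product of a common random scale and an independent factor for each type. An inequality from sampling theory then controls every possible reply at once.

### A. Contributions

- Our main result bounds the security values under weighted threshold rules, with explicit strategies for both players (Theorem III.1). The bounds come from one formula, with the quota moved up or down by twice the largest weight. The moved quotas must stay strictly between zero and the total weight.
- We bound the payoff of the majoritarian game, in which a player needs most of the total contest value and each contest has the weakest-link rule (Theorem III.2). Each contest must be worth less than half of the total. One resource type gives the classical majoritarian Lotto game.
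- Under the quota condition of Theorem III.1, we derive approximate equilibrium investments in costly resources (Theorem IV.1).
- We answer the second question in the negative (Theorem V.1).

The first three results are bounds with explicit errors. We do not determine exact values for finite games, and we neither assume nor prove that exact equilibria exist.

### B. Related works

The closest work is [2]. Weakest-link objectives with a single budget appear in [3], and a defender that can route resources between attack types is studied in [4]. See [5], [6] for surveys.

Explicit solutions for majority objectives with winner-take-all comparisons are scarce. Szentes and Rosenthal solved the symmetric two-bidder auction for two of three objects [7], and some larger symmetric auctions [8]. The three-contest majoritarian Lotto game with unequal budgets is treated in [9]. We know of no earlier asymptotically tight solution of the Lotto game for general quotas and type-specific budgets.

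When each comparison is instead a Tullock lottery, players spread their effort evenly and the majority game reduces to a scalar contest [10], [11]. Scalar contests with little noise reproduce the payoffs of the all-pay auction [12], [13]. Our results have a similar message, but this reduction is unavailable: here an even split can be beaten at about half its cost.

We borrow two tools from statistics, systematic sampling [14] and priority sampling [15]. Lemma VI.2 adapts to weighted quotas the leave-one-out argument of [15] and the resulting bound on the sampling threshold; see also [16].

**Notation.** We write $\mathbf 1\{E\}$ for the indicator of $E$, and $w(A)=\sum_{t\in A}w_t$. Uniform random variables take values in $(0,1)$ unless stated otherwise. Logarithms are natural.

## II. Problem formulation

### A. The single-resource game

Players $\mathcal X$ and $\mathcal Y$ compete over contests $c\in\mathcal C=\{1,\dots,C\}$, whose values $v_c>0$ sum to one. They independently choose random nonnegative allocations with expected totals at most $X$ and $Y$. The larger allocation wins each contest. The equilibrium payoff of $\mathcal X$ is $L(Y/X)$ [1], where

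$$
L(a)=\begin{cases}1-a/2,&0<a\le1,\\ 1/(2a),&a>1.\end{cases}
$$

This function is continuously differentiable and strictly decreasing. We will use three elementary identities:

$$
L(a)+L(1/a)=1, \tag{1}
$$

$$
L(a)=\delta\left(1-\frac{\delta a}{2}\right)\quad\text{for }\delta=\min\{1,1/a\}, \tag{2}
$$

$$
d(a):=-aL'(a)=\tfrac12\min\{a,1/a\}=\min\{L(a),1-L(a)\}. \tag{3}
$$

### B. The multi-resource game with a threshold rule

Following [2], there are resource types $t\in\mathcal T=\{1,\dots,T\}$ and budgets $\boldsymbol X,\boldsymbol Y\in\mathbb R^T_{>0}$. A strategy of $\mathcal X$ is a distribution over nonnegative arrays $(x_{c,t})$ satisfying

$$
\mathbb E\Big[\sum_c x_{c,t}\Big]\le X_t\qquad\text{for every }t.
$$

Strategies of $\mathcal Y$ are defined in the same way. Given a winning rule $W$ with values in $\{0,1\}$, the payoffs are

$$
\pi_{\mathcal X}=\mathbb E\Big[\sum_c v_cW(\boldsymbol x_c,\boldsymbol y_c)\Big],\qquad \pi_{\mathcal Y}=1-\pi_{\mathcal X}.
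$$

We denote this game by $\mathrm{ML}(\boldsymbol X,\boldsymbol Y;W,\boldsymbol v)$.

Fix weights $w_1\ge\dots\ge w_T>0$ summing to one, and put $\bar w=w_1$. The **threshold rule** with quota $q\in(0,1]$ is

$$
W_{\rm TH}(\boldsymbol x,\boldsymbol y)=\mathbf 1\big\{w(\{t:x_t\ge y_t\})\ge q\big\}.
$$

The case $q=1$ is the weakest-link rule, and $q\le w_T$ is the best-shot rule. Equal weights give the $k$-out-of-$T$ rules. Unlike the weighted contribution rule of [2], a threshold rule compares each type before aggregating.

**Definition 1.** The *security values* are

$$
\underline\pi=\sup_{F_{\mathcal X}}\inf_{F_{\mathcal Y}}\pi_{\mathcal X},\qquad
\overline\pi=\inf_{F_{\mathcal Y}}\sup_{F_{\mathcal X}}\pi_{\mathcal X}.
$$

A strategy *secures* $u$ if it gives its player at least $u$ against every opposing strategy. A profile is an *$\varepsilon$-equilibrium* if no unilateral deviation gains more than $\varepsilon$.

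Always $\underline\pi\le\overline\pi$, and any equilibrium payoff equals both. Strategies that secure $u$ and $u'$ for the two players form a $(1-u-u')$-equilibrium.

## III. Results: Payoffs under threshold and majority rules

Put $r_t=Y_t/X_t$. For $s\in(0,1)$, define the **effective budget ratio** $\alpha(s)$ by

$$
\sum_{t\in\mathcal T}w_t\,L\!\left(\frac{r_t}{\alpha(s)}\right)=s. \tag{4}
$$

The left side increases continuously and strictly from $0$ to $1$ as a function of $\alpha(s)$. Hence $\alpha$ is well defined, continuous and strictly increasing. It is the factor by which the budgets of $\mathcal X$ must be multiplied for it to win expected weight $s$ in $T$ separate classic games.

Both players will use strategies of the following form.

**Definition 2.** Let $\boldsymbol B$ be a budget vector, $\delta\in(0,1]$ and $\boldsymbol p\in(0,1]^T$. Put $P_t=p_1+\dots+p_t$ and $P_0=0$. The strategy $F[\boldsymbol B,\delta,\boldsymbol p]$ allocates nothing with probability $1-\delta$. Otherwise it proceeds as follows.

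1. Draw independent uniform variables $V,S,U_1,\dots,U_T$.
2. Select the types $A=\{t:\lfloor P_t+V\rfloor>\lfloor P_{t-1}+V\rfloor\}$.
3. To contest $c$, allocate $\dfrac{4v_cB_t}{\delta p_t}\,SU_t$ of each type $t\in A$, and none of the other types.

**Theorem III.1.** *Consider $\mathrm{ML}(\boldsymbol X,\boldsymbol Y;W_{\rm TH},\boldsymbol v)$ with $2\bar w<q<1-2\bar w$. Let $\alpha^\pm=\alpha(q\pm2\bar w)$. Then*

$$
L(\alpha^+)\le\underline\pi\le\overline\pi\le L(\alpha^-). \tag{5}
$$

*Specifically, $F[\boldsymbol X,\delta_{\mathcal X},\boldsymbol p^{\mathcal X}]$ secures $L(\alpha^+)$ and $F[\boldsymbol Y,\delta_{\mathcal Y},\boldsymbol p^{\mathcal Y}]$ secures $1-L(\alpha^-)$, where*

$$
\begin{aligned}
\delta_{\mathcal X}&=\min\{1,1/\alpha^+\},& p_t^{\mathcal X}&=\min\{1,\alpha^+/r_t\},\\
\delta_{\mathcal Y}&=\min\{1,\alpha^-\},& p_t^{\mathcal Y}&=\min\{1,r_t/\alpha^-\}.
\end{aligned} \tag{6}
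$$

*With $R=\max_t r_t/\min_t r_t$, these strategies form an $\varepsilon$-equilibrium for*

$$
\varepsilon=L(\alpha^-)-L(\alpha^+)\le\frac12\log\frac{\alpha^+}{\alpha^-}\le\frac{2R\bar w}{\min\{q,1-q\}-2\bar w}. \tag{7}
$$

The proof is in Section VI. For fixed $q$ and bounded $R$, both security values are $L(\alpha(q))+O(\bar w)$. With equal weights the error is $O(1/T)$, although the share won in $T$ independent comparisons typically fluctuates on the scale $T^{-1/2}$. The estimate also controls very small payoffs: by (3), the bounds on either player's payoff differ by a factor of at most $\alpha^+/\alpha^-$.

*The order of the quota shift is optimal.* Suppose (5) held with shifts $\pm b\bar w$ for some $0\le b<1/2$. With equal weights and $3\le k\le T-3$, every $q\in((k-1)/T,k/T]$ defines the same game. Using both ends of this interval would give

$$
L\big(\alpha(\tfrac{k-1+b}{T})\big)\le L\big(\alpha(\tfrac{k-b}{T})\big),
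$$

which contradicts strict monotonicity.

*Redundancy removes the weakest-link penalty.* If $r_t=\lambda$ for all $t$, then $\alpha(q)=2q\lambda$ for $q\le1/2$ and $\alpha(q)=\lambda/(2(1-q))$ for $q\ge1/2$. The weakest-link ratio of [2] is $T\lambda$. Thus a defender that tolerates losing a fixed fraction of the types no longer needs an advantage that grows with $T$.

*A heterogeneous example.* Take $1000$ equally weighted types and $q=1/2$. Let $r_t=1/2$ for half of them and $r_t=4$ for the rest. Then $\alpha(q)=\sqrt2$, and (5) places both security values in $[0.349,0.358]$.

Our second result applies the quota across contests. In the **majoritarian game**, $\mathcal X$ wins contest $c$ if $x_{c,t}\ge y_{c,t}$ for every $t$. A player receives $1$ if the contests it wins have total value above $1/2$, and its opponent then receives $0$. An even split may be resolved arbitrarily.

**Theorem III.2.** *In the majoritarian game, suppose $\bar v=\max_c v_c<1/2$. Put $a=\sum_tY_t/X_t$ and $\gamma=1-2\bar v$. Then*

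$$
L(a/\gamma)\le\underline\pi\le\overline\pi\le L(\gamma a).
$$

*If $C\ge3$ is odd and the contests have equal values, one may take $\gamma=1-1/C$. Both security values are then within $1/(2(C-1))$ of $L(a)$.*

So when all contests are small, the payoff found in [2] for the expected value won also approximates the equilibrium probability of winning a majority.

## IV. Strategic investment under threshold rules

Suppose a unit of type $t$ costs $\kappa_t>0$ for $\mathcal X$ and $\sigma_t>0$ for $\mathcal Y$. A *plan* consists of a nonnegative purchase vector and an allocation strategy feasible for it. The players choose plans simultaneously. Their net payoffs are $\pi_{\mathcal X}-M_{\mathcal X}$ and $\pi_{\mathcal Y}-M_{\mathcal Y}$, where

$$
M_{\mathcal X}=\sum_t\kappa_tX_t,\qquad M_{\mathcal Y}=\sum_t\sigma_tY_t.
$$

Assume $2\bar w<q<1-2\bar w$. In this section, set $r_t=\kappa_t/\sigma_t$ in (4) and (6), and write $\rho=\alpha(q)$ and $\rho^\pm=\alpha(q\pm2\bar w)$.

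The *standard plan* of $\mathcal X$ with parameters $(M_{\mathcal X},\delta)$ divides $M_{\mathcal X}>0$ among the types in proportion to $w_t\,d(r_t/\rho^+)$. It then uses $F[\boldsymbol X,\delta,\boldsymbol p^{\mathcal X}]$. The standard plan of $\mathcal Y$ divides its money in proportion to $w_t\,d(r_t/\rho^-)$ and uses $F[\boldsymbol Y,\delta,\boldsymbol p^{\mathcal Y}]$.

**Theorem IV.1.** *Consider the threshold rule with $2\bar w<q<1-2\bar w$.*

1. *If $M_{\mathcal X},M_{\mathcal Y}>0$ are fixed, the players can secure $\pi_{\mathcal X}\ge L(\rho^+M_{\mathcal Y}/M_{\mathcal X})$ and $\pi_{\mathcal Y}\ge1-L(\rho^-M_{\mathcal Y}/M_{\mathcal X})$, respectively.*
2. *If spending is chosen freely, the standard plans with parameters*
$$
\left(d(\rho)\frac{\rho^+}{\rho},\ \min\{1,1/\rho\}\right)\quad\text{and}\quad
\left(d(\rho)\frac{\rho}{\rho^-},\ \min\{1,\rho\}\right)
$$
*form an $\varepsilon$-equilibrium with $\varepsilon=\frac12(\rho^+/\rho^--1)$. The net payoffs are within $\varepsilon$ of $\max\{0,1-\rho\}$ and $\max\{0,1-1/\rho\}$.*

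Under the weakest-link rule, spending on type $t$ is proportional to $r_t$ [2], so the defender's weakest type attracts the most money. In the plans above, spending per unit weight peaks where $r_t$ is near $\rho$. Types in which either player has a large cost advantage, relative to $\rho$, attract little.

The proof uses the following lemma, established in Section VI.

**Lemma IV.1.** *Against any opposing plan, the standard plans satisfy, respectively,*

$$
\pi_{\mathcal X}\ge\delta\left(1-\frac{\delta\rho^+M_{\mathcal Y}}{2M_{\mathcal X}}\right),\qquad
\pi_{\mathcal Y}\ge\delta\left(1-\frac{\delta M_{\mathcal X}}{2\rho^-M_{\mathcal Y}}\right).
$$

*Proof of Theorem IV.1.* Part 1 follows from the lemma and (2).

For part 2, let $\delta_1=\min\{1,1/\rho\}$ and $\delta_2=\min\{1,\rho\}$. The stated expenditures are $M_{\mathcal X}=\delta_1^2\rho^+/2$ and $M_{\mathcal Y}=\delta_2^2/(2\rho^-)$. By the lemma, every plan of $\mathcal Y$ nets at most $1-\delta_1$ against the stated plan of $\mathcal X$. Likewise, every plan of $\mathcal X$ nets at most $1-\delta_2$.

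These two upper bounds sum to $1-2d(\rho)$, while the actual net payoffs sum to $1-M_{\mathcal X}-M_{\mathcal Y}$. Each player therefore falls short of its bound by at most

$$
d(\rho)\left(\frac{\rho^+}{\rho}+\frac{\rho}{\rho^-}-2\right)\le\frac12\left(\frac{\rho^+}{\rho^-}-1\right).
$$

Here we used $d\le1/2$, and $x+y-2\le xy-1$ for $x,y\ge1$. ∎

## V. A winning rule without the Lotto payoff curve

A family $\mathcal W$ of subsets of $\mathcal T$ is *monotone* if it is closed under supersets. It is *self-dual* if it contains exactly one of $A$ and $\mathcal T\setminus A$ for every $A$. Such a family defines the rule

$$
W(\boldsymbol x,\boldsymbol y)=\mathbf 1\big\{\{t:x_t\ge y_t\}\in\mathcal W\big\},
$$

which treats the players alike except for ties. Majority over an odd number of types is an example.

For every rule solved in [2], the payoff at $\boldsymbol Y=\lambda\boldsymbol X$ is $L(a\lambda)$ for some $a$ independent of $\lambda$. Theorem III.1 gives an approximate version of this for threshold rules. It fails for general monotone rules.

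**Theorem V.1.** *For every $\eta\in(0,1)$, there are a finite set of types and a monotone self-dual rule on it with the following property. For all $\boldsymbol v$, all $\boldsymbol X\in\mathbb R^T_{>0}$, and $\boldsymbol Y=\lambda\boldsymbol X$ with $\lambda>0$,*

$$
\frac9{10}-\frac{2\lambda}{5}-\eta\le\underline\pi\le\overline\pi\le\frac1{10}+\frac{2}{5\lambda}+\eta. \tag{8}
$$

*If $\eta<1/180$, no $a>0$ satisfies $L(a\lambda)\in[\underline\pi,\overline\pi]$ at both $\lambda=9/8$ and $\lambda=8/9$.*

The last claim follows from (8). At $\lambda=9/8$ we have $\underline\pi>4/9=L(9/8)$, which forces $a<1$. At $\lambda=8/9$ we have $\overline\pi<5/9=L(8/9)$, which forces $a>1$.

The Appendix proves (8). The rule offers many allocation patterns, each concentrated on a small share of the types. Two patterns are compared by a weighted vote on the types they share. The weights imitate an all-pay auction with interdependent values [17], in which bidders earn information rents. Quotas that vary between pairs of patterns carry part of these rents into a deterministic game of complete information. The number of types needed is very large.

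## VI. Analysis and derivations

The proof of Theorem III.1 has three steps.

- Lemma VI.1 shows that the selected types always have nearly their expected weight or more.
- Lemma VI.2 bounds the probability of missing the quota by a linear function of the opposing allocation.
- Lemma VI.3 turns this into a payoff guarantee, which we evaluate at the parameters (6).

### A. Properties of the proposed strategies

**Lemma VI.1.** *The set $A$ of Definition 2 satisfies $\mathbb P(t\in A)=p_t$ and $w(A)\ge\sum_tw_tp_t-\bar w$.*

*Proof.* Since $p_t\le1$, we have $\mathbf 1\{t\in A\}=\lfloor P_t+V\rfloor-\lfloor P_{t-1}+V\rfloor$. The first claim follows from $\mathbb E\lfloor P+V\rfloor=P$. Moreover,

$$
|A\cap\{1,\dots,t\}|=\lfloor P_t+V\rfloor\ge P_t-1.
$$

Set $w_{T+1}=0$. Because the weights are nonincreasing, summation by parts gives

$$
w(A)\ge\sum_t(w_t-w_{t+1})(P_t-1)=\sum_tw_tp_t-\bar w.\qquad∎
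$$

Since $\mathbb E[SU_t]=1/4$, the strategy $F[\boldsymbol B,\delta,\boldsymbol p]$ allocates $v_cB_t$ of type $t$ to contest $c$ in expectation. It is therefore feasible.

**Lemma VI.2.** *Let $A$ be a finite set with weights $w_t\in(0,\bar w]$. Suppose $w(A)\ge q_0+\bar w+\Delta$, where $q_0\ge0$ and $\Delta>0$. Let $S$ and $(U_t)_{t\in A}$ be independent uniform variables. For every $\boldsymbol z\in\mathbb R^A_{\ge0}$,*

$$
\mathbb P\big[w(\{t\in A:SU_t>z_t\})\le q_0\big]\le\frac1\Delta\sum_{t\in A}w_tz_t. \tag{9}
$$

*Proof.* Put $Z_t=z_t/U_t$ and

$$
\tau=\min\big\{s\ge0:w(\{t\in A:Z_t\le s\})>q_0\big\}.
$$

If $S>\tau$, the event in (9) does not occur. Since $S$ is uniform and independent of $\tau$, its probability is at most $\mathbb E[\tau]$.

Define $\tau_t$ in the same way as $\tau$, with $A\setminus\{t\}$ in place of $A$. It is finite because $w(A)-w_t>q_0$. It is independent of $U_t$, and $\tau_t\ge\tau$. If $Z_t>\tau$, then removing $t$ does not change the set $\{t':Z_{t'}\le\tau\}$, so $\tau_t=\tau$. Consequently,

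$$
\mathbb E\big[\tau\mathbf 1\{Z_t>\tau\}\big]\le\mathbb E\big[\tau_t\mathbf 1\{Z_t>\tau_t\}\big]\le z_t. \tag{10}
$$

For the last inequality, condition on $\tau_t=s$. The case $s=0$ contributes nothing, and $\mathbb P(Z_t>s)\le z_t/s$ for $s>0$.

Now suppose $\tau>0$. By minimality, the types with $Z_t<\tau$ have weight at most $q_0$. Almost surely the positive $Z_t$ are distinct, so the types with $Z_t=\tau$ have weight at most $\bar w$. The types with $Z_t>\tau$ therefore have weight at least $\Delta$. Thus, almost surely,

$$
\Delta\,\tau\le\sum_{t\in A}w_t\,\tau\,\mathbf 1\{Z_t>\tau\},
$$

and this also holds when $\tau=0$. Taking expectations and using (10) proves (9). ∎

**Lemma VI.3.** *Suppose $\Delta=\sum_tw_tp_t-q-2\bar w>0$. Against every strategy feasible for $\boldsymbol Y\in\mathbb R^T_{\ge0}$, the strategy $F[\boldsymbol X,\delta,\boldsymbol p]$ gives*

$$
\pi_{\mathcal X}\ge\delta\left(1-\frac{\delta}{4\Delta}\sum_tw_tp_t^2\frac{Y_t}{X_t}\right). \tag{11}
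$$

*The same statement holds with the players exchanged and $q$ replaced by $1-q$.*

*Proof.* Fix a contest $c$ and an opposing allocation. Condition on $\mathcal X$ being active and on $A$. By Lemma VI.1, $w(A)\ge q+\bar w+\Delta$. For $t\in A$, we have $x_{c,t}>y_{c,t}$ exactly when

$$
SU_t>z_t:=\frac{\delta p_t\,y_{c,t}}{4v_cX_t}.
$$

Apply Lemma VI.2 with $q_0=q$ and average over $A$. Given that it is active, $\mathcal X$ loses contest $c$ with probability at most

$$
\frac1\Delta\sum_tw_tp_tz_t=\frac{\delta}{4\Delta v_c}\sum_tw_tp_t^2\frac{y_{c,t}}{X_t}.
$$

Multiply by $v_c$, sum over $c$, and take expectations using the opponent's budget constraints. This gives (11).

The argument counted only strict leads. Player $\mathcal Y$ wins whenever its strict leads have weight above $1-q$, so the same argument applies to it. ∎

### B. Proof of Theorem III.1

Write $p_t=p_t^{\mathcal X}$. By (2),

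$$
L(r_t/\alpha^+)=p_t-\frac{r_tp_t^2}{2\alpha^+}.
$$

Multiplying by $w_t$, summing, and using (4), we obtain

$$
\Delta=\sum_tw_tp_t-q-2\bar w=\frac1{2\alpha^+}\sum_tw_tp_t^2r_t>0. \tag{12}
$$

Lemma VI.3 now gives $\pi_{\mathcal X}\ge\delta(1-\delta\alpha^+/2)$. At $\delta=\delta_{\mathcal X}$, this equals $L(\alpha^+)$.

For $\mathcal Y$, the budget ratios are $1/r_t$ and the quota is $1-q$. By (1),

$$
\sum_tw_tL\!\left(\frac{1/r_t}{1/\alpha^-}\right)=1-(q-2\bar w)=(1-q)+2\bar w.
$$

The preceding argument therefore applies with $1/\alpha^-$ in place of $\alpha^+$. It produces the parameters of $\mathcal Y$ in (6) and secures $L(1/\alpha^-)=1-L(\alpha^-)$. This proves (5).

The first inequality in (7) follows from $-aL'(a)\le1/2$. For the second, differentiating (4) gives

$$
\frac{\alpha'(s)}{\alpha(s)}=\left(\sum_tw_t\,d\big(r_t/\alpha(s)\big)\right)^{-1}.
$$

By (4), the number $z=L^{-1}(s)$ lies between the smallest and largest of the $r_t/\alpha(s)$. Each of these is thus within a factor $R$ of $z$. By (3),

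$$
d\big(r_t/\alpha(s)\big)\ge\frac{d(z)}R=\frac{\min\{s,1-s\}}R.
$$

Hence $(\log\alpha)'(s)\le R/\min\{s,1-s\}$. Integrating over $[q-2\bar w,q+2\bar w]$ completes the proof. ∎

### C. Proof of Theorem III.2

We apply Lemma VI.2 to the set of contests, with weights $v_c$. In general take $q_0=1/2$. For an odd number of equal contests take $q_0=(C-1)/(2C)$. In both cases, winning value above $q_0$ wins the game, and we may take $\Delta=1-q_0-\bar v=\gamma/2$.

Let $\mathcal X$ be active with probability $\delta$, and then allocate $x_{c,t}=4v_cX_tSU_c/\delta$ with independent uniform $S,U_1,\dots,U_C$. This is feasible. It wins contest $c$ whenever

$$
SU_c>z_c:=\frac{\delta}{4v_c}\sum_t\frac{y_{c,t}}{X_t}.
$$

Since $\mathbb E\sum_cv_cz_c\le\delta a/4$, Lemma VI.2 gives $\pi_{\mathcal X}\ge\delta(1-\delta a/(2\gamma))$. By (2), $\mathcal X$ can secure $L(a/\gamma)$.

Let $\mathcal Y$ be active with probability $\delta$. As in [2], it then selects a single type $t$ with probability $p_t=r_t/a$. It allocates $y_{c,t}=4v_cY_tSU_c/(\delta p_t)$ of that type only, which is feasible. It wins contest $c$ whenever

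$$
SU_c>z_c:=\frac{\delta p_t\,x_{c,t}}{4v_cY_t}.
$$

Averaging over the selected type and the opposing allocation gives

$$
\mathbb E\sum_cv_cz_c\le\frac\delta4\sum_t\frac{p_t^2}{r_t}=\frac{\delta}{4a}.
$$

So $\mathcal Y$ can secure $L(1/(\gamma a))=1-L(\gamma a)$.

By (3), both bounds are within $\frac12\log(1/\gamma)$ of $L(a)$. For $\gamma=1-1/C$, this is at most $1/(2(C-1))$. ∎

### D. Proof of Lemma IV.1

Here $r_t=\kappa_t/\sigma_t$ and $p_t=\min\{1,\rho^+/r_t\}$, so $r_tp_t^2=2\rho^+d(r_t/\rho^+)$. By (12), the standard plan of $\mathcal X$ purchases

$$
X_t=\frac{M_{\mathcal X}\,w_tp_t^2}{2\Delta\rho^+\sigma_t}.
$$

For every opposing purchase, it follows that

$$
\sum_tw_tp_t^2\frac{Y_t}{X_t}=2\Delta\rho^+\frac{M_{\mathcal Y}}{M_{\mathcal X}}.
$$

Substitution in (11) gives the first inequality. Exchanging the players replaces $r_t$, $q$ and $\rho^+$ by $1/r_t$, $1-q$ and $1/\rho^-$. Since $d(a)=d(1/a)$, this gives the second. ∎

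## VII. Conclusion

For threshold rules with small weights, an interior quota and comparable budget ratios, the multi-resource Lotto game is closely approximated by a single classic game at the ratio defined by (4). A common random scale multiplied by independent factors is nearly optimal for both players. Theorem V.1 shows that monotonicity and symmetry between the players do not by themselves produce the classic payoff curve. We leave open whether the majoritarian game has value exactly $L(a)$ for every odd number $C\ge5$ of equal contests.

## Appendix

Notation introduced here is local to the Appendix. Let $H$ be the distribution function of the uniform law on $I=[1/12,11/12]$. It equals $(12s-1)/10$ on $I$ and is $6/5$-Lipschitz. Write $[K]=\{1,\dots,K\}$.

### A. Technical results for Theorem V.1

**Lemma A.1.** *For any $u_1,\dots,u_m\ge0$,*

$$
\prod_{k=1}^m\Big(1-H\big(u_k^{2/3}/2\big)\Big)\ge\frac9{10}-\frac25\sum_{k=1}^mu_k.
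$$

*Proof.* Put $h_k=H(u_k^{2/3}/2)$, $b_k=2u_k/5$ and $b=\sum_kb_k$. The tangents to the concave function $u^{2/3}$ at $u=1$ and $u=2^{-3/2}$ give

$$
u^{2/3}\le\frac{1+2u}3,\qquad u^{2/3}\le\frac16+\frac{2\sqrt2}3u.
$$

Hence $h_k\le0.1+b_k$ and $h_k\le\sqrt2\,b_k$. If some $h_j\ge0.3$, then

$$
1-\prod_k(1-h_k)\le h_j+0.7\sum_{k\ne j}h_k\le0.1+b,
$$

because $0.7\sqrt2<1$.

Otherwise every $h_k<0.3$, and convexity gives $-\log(1-h_k)\le1.19h_k\le1.69b_k$. Then

$$
1-\prod_k(1-h_k)-b\le1-e^{-1.69b}-b\le1-\frac{1+\log1.69}{1.69}<0.1.\qquad∎
$$

**Lemma A.2.** *Let $\zeta>0$. For all sufficiently large $K$, there are numbers $\tau_{jk}\in I$, for $j,k\in[K]$, with $\tau_{jk}+\tau_{kj}=1$ and the following property. For every $J\subseteq[K]$ with $|J|\le80$ and all real $(s_k)_{k\in J}$,*

$$
\frac1K\big|\{j\notin J:\tau_{jk}>s_k\text{ for all }k\in J\}\big|\ge\prod_{k\in J}\big(1-H(s_k)\big)-\zeta.
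$$

*Proof.* For $j<k$, draw $\tau_{jk}$ independently and uniformly from $I$. Set $\tau_{kj}=1-\tau_{jk}$ and $\tau_{jj}=1/2$.

For fixed $J$ and $(s_k)$, the events counted on the left are independent over $j\notin J$. Each has probability $\prod_k(1-H(s_k))$. By Hoeffding's inequality [18], their empirical frequency falls more than $\zeta/3$ below this with probability at most $\exp(-2(K-80)\zeta^2/9)$.

Fix a finite grid of $I$ that contains its endpoints and has mesh at most $\zeta/300$. The number of choices of $J$ and of grid values is polynomial in $K$. For large $K$, a union bound therefore gives an outcome in which none of these deviations occurs.

If some $s_k\ge11/12$, the claim is trivial. Otherwise round each $s_k$ up to the grid. This cannot increase the count, and it lowers the product by at most $80\cdot\frac65\cdot\frac{\zeta}{300}<\zeta/3$. Dividing by $K$ instead of $K-|J|$ costs at most $80/K$, which is below $\zeta/3$ for large $K$. ∎

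### B. Proof of Theorem V.1

Choose

$$
\zeta=\frac{\eta}{400},\qquad \omega=\frac{\zeta}{80},\qquad n=\left\lceil\frac6\eta\right\rceil,\qquad \beta=\frac{\zeta\omega^2}{2n}.
$$

Take $K\ge9n/(\beta^2\zeta)$ large enough for Lemma A.2, and fix the numbers $\tau_{jk}$ that it provides.

**Step 1: The rule.** The types are the vectors $t\in\mathcal T=\{0,1,\dots,n\}^K$. Let $\mu$ be the product measure under which each coordinate is $0$ with probability $1-\omega$, and is each $\ell\in[n]$ with probability $\omega/n$. Write $\langle f\rangle=\sum_t\mu(t)f(t)$.

Put $z(\ell)=(\ell/n)^3$ and $\theta(0)=0$, and let $\theta(\ell)=(2\ell-1)/n$ for $\ell\ge1$. Direct summation gives

$$
\sum_{\ell=1}^i\theta(\ell)=\frac{i^2}n,\qquad
\langle\theta(t_k)\rangle=\omega,\qquad
\langle\theta(t_k)^3\rangle\le2\omega,\qquad
\langle z(t_k)\rangle=\frac\omega4\Big(1+\frac1n\Big)^2. \tag{13}
$$

Define probability measures $\nu_{jk}=\nu_{kj}$ on $\mathcal T$ by

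$$
\nu_{jk}(B)=\frac{\langle\mathbf 1_B\,\theta(t_j)\theta(t_k)\rangle}{\omega^2}\quad(j\ne k),\qquad
\nu_{jj}(B)=\frac{\langle\mathbf 1_B\,\theta(t_j)\rangle}{\omega}.
$$

Call $A\subseteq\mathcal T$ *$j$-good* if $\nu_{jk}(\mathcal T\setminus A)<\tau_{jk}$ for every $k\in[K]$. If $A$ is $j$-good and $A'$ is $k$-good, their complements have total $\nu_{jk}$-measure below $\tau_{jk}+\tau_{kj}=1$. Hence $A\cap A'\ne\emptyset$, including when $j=k$.

Extend the good sets to a maximal family $\mathcal W$ of pairwise intersecting nonempty sets. Maximality makes $\mathcal W$ monotone. If $A\notin\mathcal W$, then some member of $\mathcal W$ is disjoint from $A$, so $\mathcal T\setminus A\in\mathcal W$. A set and its complement cannot both belong to $\mathcal W$. Thus $\mathcal W$ is self-dual.

*Pattern $j$* allocates $z(t_j)$ of each type $t$. Against an allocation $\boldsymbol x\in\mathbb R_{\ge0}^{\mathcal T}$, it leads strictly outside the set

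$$
B_j=\{t:x_t\ge z(t_j)\}.
$$

So it wins, whichever player uses it, if $\nu_{jk}(B_j)<\tau_{jk}$ for all $k$.

Put $\|\boldsymbol x\|=4\langle\boldsymbol x\rangle/\omega$. We claim that, for every $\boldsymbol x$, a uniformly chosen pattern wins with probability at least

$$
\frac9{10}-\frac25\|\boldsymbol x\|-194\zeta. \tag{14}
$$

In proving this we may assume $\|\boldsymbol x\|\le9/4$. Define

$$
g(t)=\frac1n\max\{\ell\in\{0,\dots,n\}:z(\ell)\le x_t\},\qquad
s_k=\frac{\langle g^2\theta(t_k)\rangle}{\omega}.
$$

Then $0\le g\le1$ and $g(t)^3\le x_t$, so $\langle g^3\rangle\le\omega$.

**Step 2: For most $j$, the score $\nu_{jk}(B_j)$ is close to $s_k$.** For $\ell\in[n]$, put

$$
f_\ell=\mathbf 1\{x_t\ge z(\ell)\},\qquad \chi_{\ell j}=\mathbf 1\{t_j=\ell\}-\frac\omega n,\qquad \psi_k=\theta(t_k)-\omega.
$$

Let $e_{\ell j}=\langle f_\ell\chi_{\ell j}\rangle$, and for $j\ne k$ let $e_{\ell jk}=\langle f_\ell\chi_{\ell j}\psi_k\rangle$.

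Fix $\ell$. The functions $\chi_{\ell j}$ are pairwise orthogonal in $L^2(\mu)$, with norms at most $1$. The functions $\chi_{\ell j}\psi_k$ with $j<k$ are pairwise orthogonal with norms at most $2$, and so are those with $j>k$. Bessel's inequality gives

$$
\sum_je_{\ell j}^2+\sum_{j\ne k}e_{\ell jk}^2\le9.
$$

Call $j$ *regular* if $|e_{\ell j}|\le\beta$ and $|e_{\ell jk}|\le\beta$ for all $\ell$ and all $k\ne j$. At most $9n/\beta^2\le\zeta K$ indices are irregular.

By (13), $\sum_\ell\theta(\ell)f_\ell=ng^2$ and $\sum_\ell\theta(\ell)=n$. For regular $j$ and $k\ne j$, splitting according to the value of $t_j$ gives

$$
\nu_{jk}(B_j)=s_k+\frac1{\omega^2}\sum_\ell\theta(\ell)\big(\omega e_{\ell j}+e_{\ell jk}\big)\le s_k+\zeta. \tag{15}
$$

Similarly,

$$
\nu_{jj}(B_j)=\langle g^2\rangle+\frac1\omega\sum_\ell\theta(\ell)e_{\ell j}\le\omega^{2/3}+\zeta<\frac12=\tau_{jj}. \tag{16}
$$

**Step 3: Large scores must be paid for separately.** Let $J\subseteq[K]$ with $|J|\le80$. For $k\in J$, let $E_k$ be the set of types with $t_k\ne0$ and $t_l=0$ for all $l\in J\setminus\{k\}$. These sets are disjoint. Hence the numbers $u_k=4\langle g^3\mathbf 1_{E_k}\rangle/\omega$ satisfy $\sum_{k\in J}u_k\le\|\boldsymbol x\|$.

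By independence of the coordinates, the types outside $E_k$ contribute at most $80\omega=\zeta$ to $s_k$. Applying Hölder's inequality on $E_k$ and using (13),

$$
s_k\le\frac1\omega\left(\frac{\omega u_k}4\right)^{2/3}(2\omega)^{1/3}+\zeta=\frac{u_k^{2/3}}2+\zeta. \tag{17}
$$

Suppose $80$ indices had $s_k\ge1/16$, and take them as $J$. Since $\zeta\le1/80$, inequality (17) would give $u_k\ge10^{-3/2}$ for each. Then $\|\boldsymbol x\|\ge80\cdot10^{-3/2}>9/4$, a contradiction. We may therefore use (17) with

$$
J=\{k:s_k\ge1/16\}.
$$

**Step 4: Proof of (14).** Let $j\notin J$ be regular. For $k\notin J\cup\{j\}$, inequality (15) gives

$$
\nu_{jk}(B_j)<\frac1{16}+\frac1{80}<\frac1{12}\le\tau_{jk}.
$$

Together with (15) and (16), this shows that pattern $j$ wins whenever $\tau_{jk}>s_k+\zeta$ for all $k\in J$. Apply Lemma A.2 and discard the irregular indices. The fraction of winning patterns is at least

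$$
\prod_{k\in J}\big(1-H(s_k+\zeta)\big)-2\zeta
\ \ge\ \prod_{k\in J}\Big(1-H\big(u_k^{2/3}/2\big)\Big)-80\cdot\frac65\cdot2\zeta-2\zeta,
$$

where we used (17) and the Lipschitz bound on $H$. Lemma A.1 now gives (14).

**Step 5: Budgets.** Let $m_t=K^{-1}\sum_jz(t_j)$. Player $\mathcal Y$ draws $j$ uniformly and allocates

$$
y_{c,t}=\frac{v_cY_t\,z(t_j)}{m_t},
$$

with $y_{c,t}=0$ when $m_t=0$. This strategy is feasible.

Rescale the opposing allocation by $x'_{c,t}=x_{c,t}m_t/(v_cY_t)$. Then $y_{c,t}>x_{c,t}$ exactly when $z(t_j)>x'_{c,t}$. By the budget constraints of $\mathcal X$ and (13),

$$
\mathbb E\sum_cv_c\|\boldsymbol x'_c\|\le\frac{4\langle m\rangle}{\omega\lambda}=\frac{(1+1/n)^2}{\lambda}\le\frac{1+3/n}{\lambda}.
$$

For $\lambda\ge4/9$, applying (14) in every contest yields

$$
\pi_{\mathcal Y}\ge\frac9{10}-\frac2{5\lambda}-\frac{27}{10n}-194\zeta\ge\frac9{10}-\frac2{5\lambda}-\eta.
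$$

For $\lambda<4/9$ the last expression is negative, so the bound holds trivially. This proves the upper bound in (8).

Because (14) holds for either player, exchanging their roles and replacing $\lambda$ by $1/\lambda$ proves the lower bound. ∎
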